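# Asymptotic MSE of Clipped Natural Gradient Filters With Convex Gains, Uniformly in the Input Conditioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the asymptotic mean squared error (MSE) of least mean square (LMS) algorithms in which the step size $\mu$ of each tap is multiplied by a gain depending on that tap. The known formula freezes the gain matrix $D(w)$ at the Wiener solution. We analyze the nonlinear recursion itself, for bounded stationary data with short memory, Lipschitz gains, and weights clipped to a box containing a Wiener solution.**

**For convex gains and white noise independent of the input, the MSE is $J(w^\circ)+\frac{\mu}{2}\xi_{\min}\operatorname{tr}(D(w^\circ)R)+O(\mu^{5/4})$. Here $J$ is the quadratic cost, $\xi_{\min}$ is its minimum, and $R$ is the input correlation matrix. The point $w^\circ$ minimizes $J(w)+\mu\xi_{\min}\operatorname{tr}(D(w)R)$ and is assumed to stay away from the clipping levels. For a given filter length and given bounds on the data and gains, the remainder is uniform in $R$, which may be singular. The gains may vanish at the ends of their ranges. The exponent $5/4$ is optimal, and convexity cannot be dropped. Successive regressors need not be independent, and an extension to colored noise is given.**

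***Index Terms*—Adaptive filters, ill-conditioned inputs, misadjustment, natural gradient, sparse channels.**

## I. INTRODUCTION

Many echo paths and radio channels concentrate their energy in a few taps. An adaptive filter can use this fact by taking larger steps in its larger weights, as the exponentiated gradient (EG) algorithm [1] and proportionate algorithms [2] do. Martin, Sethares, Williamson, and Johnson [3] derived a family of such updates from Bayesian priors. Their main theorem [3, Theorem III.1], which extends a result of Hill and Williamson [4], gives the asymptotic MSE. Written as a trace, and with the step size normalized as in (2) below, it reads

$$\xi\approx\xi_{\min}\Big(1+\frac{\mu}{2}\operatorname{tr}\big(D(w^*)R\big)\Big),\tag{1}$$

where $w^*$ is the Wiener solution. The derivation replaces the varying gain matrix by $D(w^*)$ and supplies no error bound. For nonnegative LMS, Chen, Bermudez, and Richard [5] added a bias term. Their analysis uses the independence assumption, and the mean weights are found from a separate recursion.

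Rigorous steady-state results come from stochastic approximation [6]. For example, Huo *et al.* [7] treat projected nonlinear recursions with Markov data, assuming smoothness and strong monotonicity. Small-step limits are also known for nonsmooth operators [8] and flat minima [9]. These results concern a fixed problem. They do not provide estimates that remain uniform when an eigenvalue of $R$ becomes as small as $\mu$.

A separate literature shows that gradient noise can act as a regularizer [10]. Damian, Ma, and Lee [11] prove, without a spectral gap, that gradient descent with label noise visits an approximate stationary point of a penalized cost. Li, Wang, and Arora [12] identify the limiting drift along a manifold of minimizers. The closest work is that of Pillaud-Vivien, Reygner, and Flammarion [13], who show that a diffusion model of the quadratic parameterization solves a weighted Lasso. In our terms, that model has a linear gain. The idea of a penalty induced by noise belongs to these papers.

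This paper replaces (1) by a formula that holds almost surely for the discrete, clipped recursion with bounded, weakly dependent data. It covers convex Lipschitz gains, smooth or not, when the clipping levels are far enough out. Its remainder is uniform in the conditioning of the input and has the optimal exponent. To our knowledge, no earlier result gives the MSE of this class with such a remainder. The correction matters, since (1) can overestimate the excess MSE by an arbitrarily large factor.

Section II states the assumptions. Section III proves the main theorem and discusses its sharpness. Section IV treats poorly exciting inputs, Section V specializes to particular algorithms, and Section VI concludes.

## II. PROBLEM SETUP AND MOTIVATION

The data $(x_k,y_k)\in\mathbb R^N\times\mathbb R$ are generated causally from an underlying stationary ergodic sequence, whose history before time $k$ is denoted by $\mathcal F_k$. The cost is

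$$J(w)=E(y_k-x_k^Tw)^2=\xi_{\min}+\|w-w^*\|_R^2,$$

where $R=Ex_kx_k^T$, $\|a\|_R^2=a^TRa$, and $w^*$ is a minimizer. Put $v_k=y_k-x_k^Tw^*$. Factor $R=HH^T$ with $H$ of full column rank, and write $x_k=Hz_k$. Then $Ez_kz_k^T=I$ and $Ev_kz_k=0$. We use $|\cdot|$ for the Euclidean norm of vectors and matrices.

The algorithm is

$$w_{k+1}=\Pi\big(w_k+\mu D(w_k)x_ke_k\big),\qquad e_k=y_k-x_k^Tw_k.\tag{2}$$

Here $D(w)=\operatorname{diag}(g_i(w_i))$, and $\Pi$ clips each weight to a compact interval $I_i$ of positive length. Clipping is the safeguard suggested in [3, Section III-B]. Let $\Omega=\prod_iI_i$.

A stationary, $\mathcal F_{k+1}$-measurable sequence $a_k$ has *memory at most $M$* if

$$a_k-Ea_k=m_k+h_k-h_{k+1},\qquad E[m_k\mid\mathcal F_k]=0,\tag{3}$$

for a stationary, $\mathcal F_k$-measurable corrector $h_k$ with $|h_k|\le M$. This is Gordin's decomposition [14]. Fix $M\ge1$ and assume the following.

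**(A1)** The norms $|H|$, $|z_k|$, and $|v_k|$ are at most $M$. The sequences $z_kz_k^T$, $v_kz_k$, $v_k^2z_kz_k^T$, and $v_kh_{k+1}z_k^T$ have memory at most $M$, where $h_k$ is the corrector of $v_kz_k$.

**(A2)** We have $w^*\in\Omega\subset[-M,M]^N$. Each $g_i:I_i\to[0,M]$ is $M$-Lipschitz and positive in the interior of $I_i$. The initial vector $w_0\in\Omega$ is deterministic, with $g_i(w_{0,i})>0$ for all $i$.

An endpoint of $I_i$ at which $g_i>0$ is a *clipping level*. A point of $\Omega$ is *clear* if each coordinate is at distance at least $1/M$ from its clipping levels. A clear point may lie at an endpoint where the gain vanishes, as a sparse target does for EG.

The memory conditions hold, for suitable $M$, when the bounded data are $\varphi$-mixing with $\sum_l l\varphi(l)<\infty$. To see this, take $h_k=\sum_{j\ge0}E[a_{k+j}-Ea_k\mid\mathcal F_k]$. For the fourth sequence this is a double series with terms $O(\min\{\varphi(j+1),\varphi(l)\})$.

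An example is a tapped delay line fed by bounded, centered i.i.d. symbols and noise through a finite impulse response channel. There $z_k$ is obtained from a window of normalized symbols and noise samples by a matrix with orthonormal rows. Hence $M$ does not grow as the channel becomes ill conditioned.

Define the instantaneous and long-run powers of the gradient noise by

$$c_i=E\,v_k^2x_{k,i}^2,\qquad s_i=\lim_{K\to\infty}\frac1K E\Big(\sum_{k<K}v_kx_{k,i}\Big)^2.\tag{4}$$

By (3), $v_kx_k+Hh_{k+1}=Hm_k+Hh_k$ and $s_i=E(Hm_k)_i^2$. Squaring the $i$th component and taking expectations gives

$$s_i-c_i=2E\big[v_kx_{k,i}(Hh_{k+1})_i\big].\tag{5}$$

Finally, set

$$G(w)=\sum_ic_ig_i(w_i),\quad S(w)=\sum_is_ig_i(w_i),\quad F=J+\mu G,\quad \Xi=F-\frac\mu2S.\tag{6}$$

If the noise is white and independent of the input, then $S=G=\xi_{\min}\operatorname{tr}(DR)$, and the right side of (1) is $\Xi(w^*)$. For a delay line with colored noise independent of the input, $c_i$ and $s_i$ do not depend on $i$, so $S$ is a multiple of $G$.

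The reason for doubting (1) is that the variation of the gain produces a drift of order $\mu^2$ per step. The restoring force in an eigendirection of $R$ with eigenvalue $\lambda$ has order $\mu\lambda$. When $\lambda$ is comparable to $\mu$, the drift can carry the weights far from $w^*$.

## III. ANALYSIS

This section shows that, for convex gains, $\Xi$ should be evaluated at a minimizer of $F$.

### A. Asymptotic Mean Squared Error

An *asymptotic MSE* $\xi$ is any limit point of $K^{-1}\sum_{k<K}e_k^2$. We write $\langle a\rangle$ for the limit of $K^{-1}\sum_{k<K}a_k$ along the same subsequence, refined as necessary. We abbreviate $\langle G(w_k)\rangle$ to $\langle G\rangle$, and similarly for other functions.

**Theorem III.1:** *Assume (A1) and (A2). There are constants $C,\mu_0>0$, depending only on $M$ and $N$, such that for $0<\mu\le\mu_0$, almost surely, every asymptotic MSE of (2) satisfies the following.*

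*(a) If the gains are convex and $w^\circ$ is a clear minimizer of $F$ on $\Omega$, then*

$$\Big|\xi-F(w^\circ)+\frac\mu2\langle S\rangle\Big|\le C\mu^{3/2},\tag{7}$$

$$\big|\langle G\rangle-G(w^\circ)\big|\le C\big(\mu^{1/2}+\mu^{-1/4}\|w^\circ-w^*\|_R\big).\tag{8}$$

*(b) If, in addition, either $S=\beta G$ with $0\le\beta\le M$, or $G$ is strongly convex on $\Omega$ with modulus $1/M$, then*

$$|\xi-\Xi(w^\circ)|\le C\mu^{5/4}.\tag{9}$$

*(c) If $R\succeq\lambda I$ with $\lambda>0$ and $w^*$ is clear, then, whether or not the gains are convex,*

$$|\xi-\Xi(w^*)|\le C\mu^{3/2}/\sqrt\lambda.\tag{10}$$

*Proof:* Constants, including those implied by $O(\cdot)$, depend only on $M$ and $N$, and $\mu$ is taken small. We omit the time index when possible and write $\Delta a=a_{k+1}-a_k$. Note that $e=O(1)$ and $\Delta w=O(\mu)$.

Time averages of bounded martingale differences vanish almost surely. Only finitely many such sequences occur below, so we discard one null set, which does not depend on the subsequence. If $a_k$ satisfies (3) and $Y_k$ is bounded and $\mathcal F_k$-measurable, summation by parts gives

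$$\langle aY\rangle=(Ea)\langle Y\rangle+\langle h_{k+1}\Delta Y\rangle.\tag{11}$$

*Step 1: A change of coordinates.* Extend $g_i$ to an $M$-Lipschitz function on $\mathbb R$ that is positive outside $I_i$, and convex if $g_i$ is convex. Continuing outward with slope $M$ achieves this. Let $U_i$ be the component of $\{g_i>0\}$ containing the interior of $I_i$.

The integral of $1/g_i$ diverges at both ends of $U_i$. Hence there is an increasing bijection $\psi_i:\mathbb R\to U_i$ with $\psi_i'=g_i(\psi_i)$. Write $w_k=\psi(\theta_k)$ componentwise. These are the usual mirror descent coordinates [15].

The function $\log\psi_i'$ is $M$-Lipschitz. So is $\log|\psi_i-t_0|$ for any endpoint $t_0$ with $g_i(t_0)=0$. In particular, within distance $2$ of any $\theta_{k,i}$, both $\psi_i$ and $\psi_i'$ are bounded by $C$ and are $C$-Lipschitz. No lower bound on the gain is involved.

Put $\delta=\mu ex_i$. Since $M|\delta|\le1/2$, the unclipped step stays in $U_i$. Let $\sigma(t)$ be the slope of the chord of $g_i$ between $w_i$ and $w_i+t\delta g_i(w_i)$. The unclipped step changes $\theta_i$ by

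$$\delta\int_0^1\frac{dt}{1+t\delta\sigma(t)}=\delta-\frac{\delta^2}{2}\int_0^12t\,\sigma(t)\,dt+O(|\delta|^3).$$

Set $q_i=e^2x_i^2\int_0^12t\,\sigma(t)\,dt$, with $q_i=0$ if $\delta=0$. Let $\mu p_i$ be the amount that clipping subtracts from $\theta_i$. Then $p,q=O(1)$ and

$$\Delta\theta=\mu\Big(ex-\frac\mu2q-p\Big)+O(\mu^3),\qquad \Delta w=\mu D(w)xe+O(\mu|p|).\tag{12}$$

Moreover, $p_i>0$ only if $w_{k+1,i}$ is an upper clipping level, and $p_i<0$ only if it is a lower one.

If $g_i$ is convex, each $\sigma(t)$ is a subgradient at a point within $C\mu$ of $w_i$. Thus, for convex gains,

$$q_i(w_i-a)\ge e^2x_i^2\big(g_i(w_i)-g_i(a)\big)-C\mu\qquad(a\in I_i).\tag{13}$$

*Step 2: An energy balance.* This step combines the energy argument of [16] with a potential of the kind used in [1]. For now, let $w^\circ\in\Omega$ be any point with $\|w^\circ-w^*\|_R^2\le C\mu$. Define

$$d=H^T(w-w^*),\qquad d^\circ=H^T(w^\circ-w^*),\qquad f=d-d^\circ,$$

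$$V(\theta)=\sum_i\int_0^{\theta_i}\big(\psi_i(t)-w_i^\circ\big)\,dt,\qquad \nu=\frac1\mu\langle\Delta V(\theta)\rangle.$$

Thus $e=v-z^Td$. Each integrand has a nonnegative limit at $+\infty$ and a nonpositive limit at $-\infty$, possibly infinite. Therefore $V(\theta)\ge-o(|\theta|)$ as $|\theta|\to\infty$. Since $\theta_k$ has bounded increments, $\nu\ge0$.

Taylor expansion and (12) give

$$\frac{\Delta V}{\mu}=f^Tze-(w-w^\circ)^T\Big(\frac\mu2q+p\Big)+\frac\mu2\sum_ie^2x_i^2g_i(w_i)+O(\mu^2+\mu|p|).\tag{14}$$

First take $w^\circ=w^*$. Since $(w_{k+1}-w^*)^Tp\ge0$, we have $(w-w^*)^Tp\ge-C\mu$. By (11), $\langle d^Tze\rangle=-\langle|d|^2\rangle+O(\mu)$. Averaging (14) and using $\nu\ge0$ yields

$$\langle|d|^2\rangle=O(\mu),\qquad\text{and hence}\qquad\langle|e-v|\rangle=O(\sqrt\mu).\tag{15}$$

If $Y$ is a function of $w$ that is bounded by $C$ and $C$-Lipschitz, then (11) and (15) imply

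$$\langle e^2x_i^2Y(w)\rangle=c_i\langle Y(w)\rangle+O(\sqrt\mu).\tag{16}$$

Now return to a general $w^\circ$, for which $\langle|f|^2\rangle=O(\mu)$. Apply (11) to $vz$, insert (12), and replace $e$ by $v$ using (15). Then apply (11) to $vh_{k+1}z^T$ and use (5). The result is

$$\langle vz^Tf\rangle=\langle vz^Td\rangle=\langle(Hh_{k+1})^T\Delta w\rangle=\frac\mu2\langle S-G\rangle+O\big(\mu^{3/2}+\mu\langle|p|\rangle\big).$$

Also $\langle|\Delta(fd^T)|\rangle=O(\mu^{3/2})$, so (11) gives

$$\langle f^Tzz^Td\rangle=\langle f^Td\rangle+O(\mu^{3/2}),$$

and the same holds with $d$ in place of $f$. Substitute these relations into $\xi=\langle(v-z^Td)^2\rangle$ and into the average of (14). With $\langle v^2\rangle=\xi_{\min}$ and (16), we obtain

$$\xi=\langle F\rangle-\mu\langle S\rangle+O\big(\mu^{3/2}+\mu\langle|p|\rangle\big),\tag{17}$$

$$\nu+\langle f^Td\rangle+\frac\mu2\langle(w-w^\circ)^Tq\rangle=\frac\mu2\langle S\rangle+O\big(\mu^{3/2}+\langle|p|\rangle\big).\tag{18}$$

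*Step 3: A finer balance.* Suppose further that $w^\circ$ is clear and that

$$Hd^\circ+\frac\mu2\zeta=\ell,\qquad|\zeta|\le C,\qquad \ell^T(a-w^\circ)\ge0\quad\text{for all }a\in\Omega.\tag{19}$$

Then $|\ell|=O(\sqrt\mu)$. Also, $\ell_i\ne0$ only if $w_i^\circ$ is an endpoint at which $g_i$ vanishes. Define

$$\Gamma=\langle(w-w^\circ)^T(q-\zeta)\rangle,\qquad \Lambda=\langle\ell^T(w-w^\circ)\rangle,\qquad \mathcal E=\nu+\Lambda+\langle|p|\rangle+|\langle f\rangle|^2.$$

All four terms of $\mathcal E$ are nonnegative. We claim that

$$\mathcal E/C+\mu\Gamma\le C\mu^{3/2}.\tag{20}$$

To prove this, we subtract from $\theta$ a leaky sum of the updates. Subtracting an auxiliary fluctuation process is an idea from [11], and measuring mirror variables in the $R^{-1}$ norm is an idea from [17]. Here a nonlinear leak makes the estimate uniform and controls the clipping.

Choose a constant $M_1\ge|ze+d^\circ|$ and a small constant $\rho>0$, and put $A=M_1/\rho^3$. Define

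$$b_0=0,\qquad\Delta b=\mu(ze+d^\circ-\kappa b),\qquad\kappa=\sqrt\mu+A|b|^2.\tag{21}$$

By induction, $|b|\le2\rho$ at all times. Indeed, $\mu\kappa\le1$ in this range, so

$$|b_{k+1}|\le|b_k|+\mu\big(M_1-A|b_k|^3\big).$$

Thus $|b|$ increases by at most $\mu M_1\le\rho$, and it does not increase when $|b|\ge\rho$.

Set $\eta=\theta-Hb$ and $u=\psi(\eta)$. Fix $\rho$ so small that $|Hb|\le1$ and $|u-w|\le1/(4M)$. Then

$$(w-u)^THb\ge\frac{|w-u|^2}{C},\qquad(u-w^\circ)^Tp\ge\frac{|p|}{2M},\qquad\ell^T(u-w^\circ)\ge\exp(-M)\,\ell^T(w-w^\circ).\tag{22}$$

The first inequality holds because each $\psi_i$ is increasing and $C$-Lipschitz between $\eta_i$ and $\theta_i$. The second uses the sign of $p$ and the fact that $w^\circ$ is clear. The third uses the Lipschitz bound on $\log|\psi_i-t_0|$.

The function $Q(b)=\frac{\sqrt\mu}2|b|^2+\frac A4|b|^4$ has gradient $\kappa b$, and its Hessian is $O(\kappa)$ on the segment from $b_k$ to $b_{k+1}$. Hence

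$$\Delta Q/\mu=-\kappa^2|b|^2+\kappa b^T(ze+d^\circ)+O(\mu\kappa).$$

Both $\kappa b$ and $\kappa bd^T$ have increments $O(\mu\kappa)$. Since $\langle\Delta Q\rangle=0$, (11) gives

$$\langle\kappa^2|b|^2\rangle=-\langle\kappa(w-w^\circ)^THb\rangle+O(\mu\langle\kappa\rangle).\tag{23}$$

The term $ex$ cancels from the update of $\eta$. By (12), (19), and (21),

$$\Delta\eta=\mu\Big(\kappa Hb-\ell-p-\frac\mu2(q-\zeta)\Big)+O(\mu^3).$$

In particular, $|\Delta\eta|^2\le C\mu^2(\kappa+|p|)$. The difference $V(\eta)-V(\theta)$ is bounded, so $\langle\Delta V(\eta)\rangle=\mu\nu$. A first-order expansion now gives

$$\nu=\Big\langle(u-w^\circ)^T\Big(\kappa Hb-\ell-p-\frac\mu2(q-\zeta)\Big)\Big\rangle+O\big(\mu\langle\kappa+|p|\rangle\big).\tag{24}$$

Add (23) and (24), and use (22) and $\kappa\ge\sqrt\mu$:

$$\nu+\langle\kappa^2|b|^2\rangle+\frac{\Lambda}{C}+\frac{\langle|p|\rangle}{2M}+\frac\mu2\Gamma\le\Big\langle C\mu|w-u|-\frac{\sqrt\mu}{C}|w-u|^2\Big\rangle+C\mu\langle\kappa+|p|\rangle.$$

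Maximizing over $|w-u|$ bounds the first term on the right by $O(\mu^{3/2})$. Young's inequality gives

$$C\mu\kappa\le\tfrac12A^2|b|^6+O(\mu^{3/2})\le\tfrac12\kappa^2|b|^2+O(\mu^{3/2}).$$

The term $C\mu\langle|p|\rangle$ is absorbed on the left. Finally, averaging (21) gives $\langle f\rangle=-\langle\kappa b\rangle+O(\mu)$, so

$$|\langle f\rangle|^2\le2\langle\kappa^2|b|^2\rangle+O(\mu^2).$$

This proves (20).

*Step 4: Conclusion.* Put $B=\langle G(w)-G(w^\circ)-\zeta^T(w-w^\circ)\rangle$. By (19), $f^Td^\circ=(w-w^\circ)^T(\ell-\frac\mu2\zeta)$. Expanding $|d|^2=|f+d^\circ|^2$ therefore gives

$$\langle F\rangle=F(w^\circ)+\langle|f|^2\rangle+2\Lambda+\mu B,$$

while (18) becomes

$$\langle|f|^2\rangle=\frac\mu2\langle S\rangle-\frac\mu2\Gamma+O(\mu^{3/2}+\mathcal E).$$

Combining these with (17) and (20) yields

$$\xi=F(w^\circ)-\frac\mu2\langle S\rangle+O\big(\mu^{3/2}+\mu|\Gamma|+\mu|B|\big).\tag{25}$$

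For (c), take $w^\circ=w^*$ and $\zeta=\ell=0$. Each of $|\Gamma|$, $|B|$, and $|\langle S\rangle-S(w^*)|$ is at most $C\langle|w-w^*|\rangle$, which is $O(\sqrt{\mu/\lambda})$ by (15). Since $\lambda\le M^2$, (10) follows.

For (a), the inequality $F(w^\circ)\le F(w^*)$ gives $|d^\circ|^2\le\mu G(w^*)\le C\mu$. The optimality condition for $w^\circ$ is (19), with $\zeta$ a subgradient of $G$ at $w^\circ$. Hence $B\ge0$. By (13) and (16), $\Gamma\ge B-C\sqrt\mu$. Comparison with (20) shows that

$$|\Gamma|+B=O(\sqrt\mu),\qquad\mathcal E=O(\mu^{3/2}).\tag{26}$$

Now (25) gives (7). Moreover,

$$\mu\big(\langle G\rangle-G(w^\circ)\big)=\mu B+2\Lambda-2\langle f\rangle^Td^\circ=O\big(\mu^{3/2}+\mu^{3/4}|d^\circ|\big),$$

which is (8).

For (b), it suffices to show that $\langle S\rangle=S(w^\circ)+O(\mu^{1/4})$. If $S=\beta G$, this follows from (8) and $|d^\circ|=O(\sqrt\mu)$. If $G$ is strongly convex, it follows from $\langle|w-w^\circ|^2\rangle\le2MB=O(\sqrt\mu)$ and the Lipschitz continuity of $S$. ∎

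Since $e_k$ is bounded, Fatou's lemma transfers (9) and (10) to every limit point of $K^{-1}\sum_{k<K}Ee_k^2$. In particular, they apply to $\lim_kEe_k^2$ whenever it exists.

For a fixed, smooth, nondegenerate problem, the leading term in (c) is the one predicted by classical theory [6]. Part (c) shows that it is accurate to $o(\mu)$ throughout the range $\lambda\gg\mu$, even with vanishing gains. Parts (a) and (b) place no restriction on $\lambda$.

### B. Sharpness of the Remainder

The exponent in (9) is attained by a three-tap filter with independent data.

**Proposition III.2:** *Let $N=3$ and $g_i(t)=1+|t|$ on $[-5,5]$. There are absolute constants $M,c_0>0$ with the following property. For every sufficiently small $\mu$, there are i.i.d. data satisfying the hypotheses of Theorem III.1(b), with $S=G$, for which almost surely every asymptotic MSE obeys*

$$\xi\le\Xi(w^\circ)-c_0\mu^{5/4}.$$

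The proof is in the Appendix.

### C. The Need for a Safeguard

Without clipping, the expected squared error can diverge at every small step size. Take one tap with $g(t)=1+|t|$, $w_0=w^*=0$, and $\mu\le1$. Let $x_k$ be uniform on $[-1,1]$ and $v_k$ uniform on $\{-1,1\}$, all independent. Put $W=16/\mu$.

While $0\le w\le W$, a sample with $v=1$ and $1/(4W)\le x\le1/(2W)$ raises $w$ by at least $\mu/(8W)$. Hence $|w|\ge W$ at some fixed time with positive probability. From such a state, a sample with $|x|\ge1/2$ gives $|w_{k+1}|\ge\mu w_k^2/8$. A run of $j$ such samples has probability $2^{-j}$ and leads to $\mu|w|/8\ge2^{2^j}$. Therefore $Ee_k^2\to\infty$.

## IV. POORLY EXCITING INPUTS

This section compares the new formula with (1). Under the hypotheses of Theorem III.1(a), (19) gives

$$|d^\circ|^2=(w^\circ-w^*)^T\Big(\ell-\frac\mu2\zeta\Big)\le\frac\mu2\big(G(w^*)-G(w^\circ)\big).$$

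When $S=G$, this says that $\Xi(w^\circ)\le\Xi(w^*)$. Thus freezing a convex gain is conservative, up to the remainder in (9).

If $R$ is singular, the Wiener solutions in the box form a polytope

$$\mathcal W=\{w\in\Omega:R(w-w^*)=0\},$$

and (1) does not say which of them to use. The next result settles this.

**Corollary IV.1:** *Fix data and convex gains satisfying (A1) and (A2). Suppose that no minimizer of $G$ on $\mathcal W$ has a coordinate at a clipping level. If $S=\beta G$, then, almost surely,*

$$\xi=\xi_{\min}+\mu\Big(1-\frac\beta2\Big)\min_{\mathcal W}G+O(\mu^{3/2}).$$

*For general $S$, if $G$ has a unique minimizer $w^\dagger$ on $\mathcal W$, then $\xi=\Xi(w^\dagger)+o(\mu)$. The remainders may depend on the problem, but not on $w_0$.*

*Proof:* Hoffman's theorem [18] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Thus $\operatorname{dist}(w,\mathcal W)\le C\|w-w^*\|_R$ on $\Omega$, where $C$ may now depend on the problem. With $G_0=\min_{\mathcal W}G$, any minimizer $w^\circ$ of $F$ satisfies

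$$|d^\circ|^2\le\mu\big(G_0-G(w^\circ)\big)\le C\mu|d^\circ|.$$

Consequently,

$$|d^\circ|=O(\mu),\qquad G(w^\circ)=G_0+O(\mu).\tag{27}$$

Every limit point of $w^\circ$ as $\mu\to0$ therefore minimizes $G$ on $\mathcal W$. After enlarging $M$, the point $w^\circ$ is clear for small $\mu$. Equations (7) and (8) give

$$\xi=\xi_{\min}+\mu G_0-\frac\mu2\langle S\rangle+O(\mu^{3/2}),\qquad\langle G\rangle=G_0+O(\sqrt\mu),$$

which proves the first claim.

Let $\hat w_k$ be the point of $\mathcal W$ nearest to $w_k$. By (15), $\langle|w-\hat w|\rangle=O(\sqrt\mu)$, so $\langle G(\hat w)-G_0\rangle=O(\sqrt\mu)$. If $w^\dagger$ is the only minimizer, compactness gives $\langle|\hat w-w^\dagger|\rangle\to0$. Hence $\langle S\rangle\to S(w^\dagger)$. ∎

With white noise, the filter thus attains, to first order, the smallest value of (1) over all Wiener solutions in the box. No positive nonconvex gain has this property for all inputs and initial weights.

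**Proposition IV.2:** *Let $g$ be positive and Lipschitz, but not convex, on a compact interval $I$. There is a two-tap problem satisfying (A1) and (A2), with $g_1=g_2=g$ and $S=G$, and a constant $c_0>0$, such that for all small $\mu$ and every minimizer $w^\circ$ of $F$, almost surely $\xi\ge\Xi(w^\circ)+c_0\mu$.*

*Proof:* Choose $a\pm t\in I$ with $g(a+t)+g(a-t)<2g(a)$. Let $z_k$ and $v_k$ be independent random signs, let $x_k=(z_k,z_k)$ and $w^*=(a,a)$, and start with equal weights.

The weights remain equal, and their common value is a one-tap filter with input $2z_k$ and step size $\mu/2$. Theorem III.1(c) gives $\xi=1+\mu g(a)+O(\mu^{3/2})$. The proof of (27) did not use convexity, so

$$\Xi(w^\circ)\le1+\frac\mu2\big(g(a+t)+g(a-t)\big)+O(\mu^2).\qquad∎$$

For instance, with $g(t)=\sqrt{1+|t|}$, $I=[-10,10]$, and $a=1$, the minimizers approach $(2,0)$ and $(0,2)$. They are clear, so convexity is the only hypothesis that fails.

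## V. ALGORITHMS

This section applies Theorem III.1 to members of the family in [3].

### A. Least Mean Squares

For $g_i=1$, both $G$ and $S$ are constant, so $w^*$ minimizes $F$. If $w^*$ is clear, (7) gives

$$\xi=\xi_{\min}+\mu\sum_i\big(c_i-s_i/2\big)+O(\mu^{3/2}).$$

For white noise independent of the input, this is the classical misadjustment $\frac\mu2\operatorname{tr}R$.

### B. Exponentiated Gradient Algorithm

The approximate EG update has $g_i(t)=t$ on $[0,M]$. Zero is not a clipping level, so targets with zero or arbitrarily small positive taps are covered by the same constants. The point $w^\circ$ solves a nonnegative weighted Lasso, of the kind found for the diffusion model in [13].

### C. Signed Sparse LMS

Let $g_i(t)=|t|+\epsilon$, with $0<\epsilon\le1$. Suppose the $c_i$ are equal and positive, as they are for a delay line with nonzero input and independent nonzero noise. Then $G(w^\circ)\le G(w^*)$ implies $\|w^\circ\|_1\le\|w^*\|_1$. Clipping at $\pm(\|w^*\|_1+1)$ therefore makes $w^\circ$ clear.

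For an explicit example, take $w^*=(1,-1)$ and $x_k=R^{1/2}z_k$, where

$$R=\begin{pmatrix}1&1-\lambda\\1-\lambda&1\end{pmatrix},\qquad0<\lambda\le1.$$

Let $v_k$ and the entries of $z_k$ be independent random signs. By symmetry, $w^\circ=t\,w^*$, where $t$ minimizes $2\lambda(1-t)^2+2\mu|t|$. Thus $t=\max\{0,1-\mu/(2\lambda)\}$, and (9) gives

$$\xi-\xi_{\min}=\min\{\mu,2\lambda\}+\mu\epsilon+O(\mu^{5/4}),$$

uniformly in $\lambda$ and $\epsilon$.

Formula (1) predicts $\mu(1+\epsilon)$. The two expressions agree exactly when $\lambda\ge\mu/2$. For fixed $\epsilon$ and $\lambda=o(\mu)$, formula (1) is too large by a factor tending to $1+1/\epsilon$, although $R$ is invertible.

### D. Other Priors

Parts (a) and (b) apply, under their stated hypotheses, to the convex gains $\exp(a|t|)$ with $a>0$ and $(|t|^a+\epsilon)^2$ with $a\ge1$. These correspond to exponential and inverse power law priors. Regularized fractional powers $(|t|+\epsilon)^a$ with $0<a<1$ are not convex and are covered only by part (c).

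## VI. CONCLUSIONS AND FUTURE WORK

We have obtained the asymptotic MSE of clipped natural gradient filters with bounded, weakly dependent data, without freezing the gain. For convex gains and white noise independent of the input, the formula of [3] should be evaluated at a minimizer of the penalized cost, with the bias of that point added. If that minimizer is clear of the clipping levels, the error is $O(\mu^{5/4})$ uniformly in the conditioning of the input, and this order is attained.

The constants depend on the filter length, and unbounded data, including Gaussian data, are not covered. Other open problems include the time needed to reach the steady state, nonconvex gains with poorly exciting inputs, and gains that couple different taps.

## APPENDIX

This appendix proves Proposition III.2. We use the notation of Section III-A and extend the gains by the same formula $1+|t|$.

*Construction.* Put $\tau=\mu/2$ and $\alpha=\mu^{1/4}$. Let $z_1,z_2,z_3,v$ be independent random signs, drawn afresh at each time, and let

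$$x=(z_1-\alpha z_2+\sqrt\tau z_3,\ -z_1,\ z_2).$$

Then $c=s=(1+\alpha^2+\tau,1,1)$. Direct multiplication verifies that

$$P:=\tau R^{-1}=\chi\chi^T+\tau\operatorname{diag}(0,1,1),\qquad\chi=(1,1,\alpha).$$

Set $w^\circ=(1,1,0)$, $w^*=w^\circ+Pc$, and $y=x^Tw^*+v$. As $\mu\to0$, $w^*\to(3,3,0)$, so (A1) and (A2) hold with an absolute $M$. Condition (19) holds with $\ell=0$ and the subgradient $\zeta=c$. Hence $w^\circ$ minimizes $F$, and it is clear. By (7) and (26),

$$\xi-\Xi(w^\circ)=-\tau c^T\langle w-w^\circ\rangle+O(\mu^{3/2}).\tag{28}$$

*The mean weights.* Put $\pi_i=e^2x_i^2-q_i$. Since all chord slopes are at most $1$, $\pi_i\ge0$. Moreover, $\pi_i>0$ only if $w_i\le C\mu$. By (16),

$$\Gamma=-\langle\pi^T(w-w^\circ)\rangle+O(\sqrt\mu)\ge\tfrac12\langle\pi_1+\pi_2\rangle-O(\sqrt\mu).$$

Thus $\langle\pi_1+\pi_2\rangle=O(\sqrt\mu)$ by (26).

We have $E[ex\mid\mathcal F_k]=-R(w-w^\circ)+\tau c$ and $E[e^2x_i^2\mid\mathcal F_k]=c_i+O(|d|)$. Also $\langle|p|\rangle=O(\mu^{3/2})$ by (26). Therefore (12) takes the form

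$$\Delta\theta/\mu=-R(w-w^\circ)+\tau\big((0,0,\pi_3)+r\big)+m,\qquad\langle|r|\rangle=O(\sqrt\mu),\tag{29}$$

where $m$ is a bounded martingale difference. Write $\varpi=\langle\pi_3\rangle$. Since $\theta$ is bounded, averaging (29) gives

$$\langle w-w^\circ\rangle=\chi\big(\alpha\varpi+O(\sqrt\mu)\big)+O(\mu).\tag{30}$$

In view of (28), it remains to bound $\varpi$ below by a positive constant.

*The size of the third tap.* Let $\vartheta=\theta-\psi^{-1}(w^\circ)$. On the box, $1\le\psi_i'\le6$, so $\vartheta^T(w-w^\circ)\ge|\vartheta|^2$ and $|w-w^\circ|\le6|\vartheta|$. Since $x^TPx=3\tau$, (12) gives $\langle\Delta\theta^TP\Delta\theta\rangle=O(\mu^3)$. The third column of $P$ is $O(\alpha)$.

Insert (29) into $\langle\Delta(\vartheta^TP\vartheta)\rangle=0$ and divide by $2\mu\tau$. This yields

$$\langle|\vartheta|^2\rangle\le C\alpha\langle|\vartheta|\rangle+C\sqrt\mu.$$

Hence $\langle|w-w^\circ|^2\rangle=O(\sqrt\mu)$. Because $w_3=f_2+\alpha(w_1-1)$ and $\langle|f|^2\rangle=O(\mu)$, the variable $Y=w_3/\sqrt\mu$ satisfies $\langle Y^2\rangle=O(1)$.

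If $w_3<-C\mu$, then $\pi_3=2e^2$, whose conditional mean is at least $2$. This event therefore has frequency at most $\varpi/2$. By (30), $\langle Y\rangle=\varpi+O(\alpha)$. The Cauchy–Schwarz inequality gives

$$\langle|Y|\rangle=\langle Y\rangle+2\langle\max\{-Y,0\}\rangle\le\varpi+C\sqrt\varpi+O(\alpha).\tag{31}$$

*The third tap cannot concentrate at zero.* By (12),

$$\Delta Y=\sqrt\mu\,g_3(w_3)ez_2+O(\sqrt\mu\,|p|).$$

Also $E[ez_2\mid\mathcal F_k]=-d_2$ and $\langle|g_3(w_3)^2e^2-1|\rangle=O(\sqrt\mu)$. Expand $\langle\Delta\cos Y\rangle=0$ to second order and use (15):

$$\langle\cos Y\rangle=\frac2{\sqrt\mu}\langle g_3(w_3)d_2\sin Y\rangle+O(\sqrt\mu)\le C\langle\sin^2Y\rangle^{1/2}+O(\sqrt\mu).$$

Since $\cos Y\ge1-|Y|$ and $\sin^2Y\le|Y|$, the average $\langle|Y|\rangle$ is bounded below by a positive absolute constant for small $\mu$. By (31), so is $\varpi$.

Finally, $c^T\chi\ge2$, so (28) and (30) give

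$$\xi-\Xi(w^\circ)\le-\varpi\mu^{5/4}+O(\mu^{3/2}).\qquad∎$$
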